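# One Rating, Several Constraints: The Sample Complexity of Learning Preference Constraints in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindner et al. (2022) showed that finding the best arm under one unknown linear constraint takes about $d/\Delta^2$ samples in the worst case, where $d$ is the dimension and $\Delta$ is the margin to the constraint boundary. We study how far this extends to $m$ constraints when each trial still returns a single noisy rating, that of the worst constraint. For fixed $m$, small $\Delta$, $d\ge\Delta^{-7m}$ and high confidence, the minimax sample complexity is $(d/\Delta^2)^m\log(1/\delta)$ up to logarithmic factors. Thus a second constraint turns $\Delta^{-2}$ into $\Delta^{-4}$, although any single arm can still be tested with about $\Delta^{-2}$ samples. A larger power of $d$ does not restore the usual rate: with two constraints and constant confidence, no algorithm uses only $\mathrm{poly}(d)/\Delta^2$ samples, even up to logarithmic factors.

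## 1. Introduction

In many design problems the objective is known, and the expensive part is finding out which designs people will accept. Lindner et al. (2022) model this as *constrained linear best-arm identification* (CBAI). Their algorithm, ACOL, matches their worst-case lower bound of order $d\Delta^{-2}\log(1/\delta)$ up to logarithmic factors. They treat one constraint, and they suggest that the ideas should carry over to several constraints that must all hold.

Consider a passenger who judges a driving controller. The ride has to feel safe and it has to be comfortable, and extra comfort does not make up for a near collision. If the passenger scores each criterion separately, we face one linear regression per criterion, and the extension works. But the designer may not know what the criteria are, and may only be able to ask for an overall rating. A natural model is that this rating reflects the criterion on which the ride did worst.

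A constraint is then visible only on arms where the other constraints do not mask it. We show that this changes the dependence on both the dimension and the margin.

**Contributions.** We formalize CBAI with $m$ constraints and one rating per trial (Section 3), and prove three results.

- Every algorithm needs $(d/\Delta^2)^m\log(1/\delta)$ samples in the worst case, up to logarithmic factors, when $d\ge\Delta^{-7m}$ (Theorem 1).
- In any bound whose dependence on the dimension is $d^{m+O(1)}$, the exponent of $1/\Delta$ must exceed $2$ by an amount linear in $m-1$ (Theorem 2).
- An optimistic algorithm uses $\tilde O\big((d/\Delta^2)^m(d+\log(1/\delta))\big)$ samples on every finite arm set (Theorem 3). This matches Theorem 1 up to logarithmic factors once $\log(1/\delta)\ge d$.

## 2. Related Work

The closest work is that of Lindner et al. (2022), whose problem is our case $m=1$. Our sampling rule is their baseline MaxRew-$\mathcal U$, run with different confidence sets. Camilleri et al. (2022) allow $m$ constraints and unknown rewards, and obtain $\tilde O(d\varepsilon^{-2}\log(m|\mathcal X|/\delta))$ samples at tolerance $\varepsilon$. They observe each constraint separately, as do Gangrade et al. (2024) and Das et al. (2026). Our lower bounds show that this assumption is essential. We know of no earlier bounds for the single-rating problem. Simchowitz et al. (2016) show, in a different model, that observing only a maximum can force a search over all subsets. The factor $d^m$ in our bounds has a similar origin.

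Our confidence sets and potential argument follow Russo and Van Roy (2013). Their eluder dimension gives no polynomial bound here, because it is already exponential for a maximum of two linear functions (Dong et al., 2021). We avoid this by multiplying the linear pieces, a device from subspace clustering (Vidal et al., 2005).

Minima of linear functions also arise in coresets for projective clustering. Har-Peled (2004) and Varadarajan and Xiao (2012) use geometrically spaced points to get lower bounds that are logarithmic in the range of scales. Upper bounds that are polylogarithmic in this range are known in fixed dimension (Edwards and Varadarajan, 2005; Tukan et al., 2022). We need lower bounds that are polynomial in the range.

Our constructions get around the rank bound for entrywise products (Haemers, 1979). That bound is known to fail when the two factors live over fields of different characteristic (Frankl and Wilson, 1981; Alon, 1998). Those examples inspired ours, in which exact and approximate vanishing over $\mathbb R$ play the roles of the two characteristics. We also use ill-conditioned $0/1$ systems (see Alon and Vu, 1997), symmetrization (Minsky and Papert, 1969), and the standard duality between low- and high-degree polynomials on the cube.

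## 3. Best-Arm Identification with Several Constraints and One Rating

**Definition 1.** An *$m$-CBAI problem* consists of a finite arm set $\mathcal X\subset\mathbb R^d$, a known reward parameter $\theta$, and unknown constraint parameters $\phi_1,\dots,\phi_m$ with $|\phi_j^\top x|\le1$ on $\mathcal X$. Pulling $x$ returns $f(x)+\eta$, where
$$f(x)=\max_{j\le m}\phi_j^\top x$$
and $\eta$ is independent $\mathcal N(0,1)$ noise. An arm is *feasible* if $f(x)\le0$, and we assume that some arm is. The goal is to return a feasible arm with the largest reward $\theta^\top x$. The problem has *margin* $\Delta$ if $|f(x)|\ge\Delta$ for all $x\in\mathcal X$.

**Definition 2 (sample complexity).** Let $\delta\in(0,1/4]$. We write $N^*(d,m,\Delta,\delta)$ for the infimum of all $N$ with the following property. For every $(\mathcal X,\theta)$ in dimension $d$ there is an algorithm that, on each problem with margin $\Delta$, errs with probability at most $\delta$ and makes at most $N$ pulls in expectation.

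Up to constants, our results also hold for ratings in $\{-1,1\}$ with mean $f(x)$, the binary feedback used by Lindner et al. (2022).

### 3.1 Lower Bounds

Our first result says that the single-constraint complexity $d/\Delta^2$ is raised to the power $m$.

**Theorem 1 ($m$-CBAI lower bound).** For each $m\ge2$ there are $c_m,\Delta_m>0$ such that, for all $\Delta\le\Delta_m$ and $d\ge\Delta^{-7m}$,
$$N^*(d,m,\Delta,\delta)\ \ge\ \frac{c_m}{\log^{8(m-1)}(1/\Delta)}\Big(\frac d{\Delta^2}\Big)^{m}\log\frac1{2.4\delta}.$$
The hard problems have at most $d^{m+3}$ arms.

Since $d$ is large in this theorem, one might still hope for a bound such as $d^{m+10}/\Delta^2$. The next result excludes this.

**Theorem 2 (extra powers of $d$ do not restore $\Delta^{-2}$).** For every $K>0$ there is $\gamma>0$ with the following property. For each $m\ge2$ there are $c>0$ and a sequence of pairs $(d,\Delta)$, with $d\to\infty$ and $\log(1/\Delta)=\Theta(\log d)$, along which
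$$N^*(d,m,\Delta,\delta)\ \ge\ c\,\frac{d^{m+K}}{\Delta^{2+\gamma(m-1)}}\log\frac1{2.4\delta}.$$
The hard problems have $\mathrm{poly}(d)$ arms. In particular, for $m=2$ and $\delta=1/4$, no algorithm has sample complexity $\mathrm{poly}(d,\log|\mathcal X|,\log(1/\Delta))/\Delta^2$.

Both bounds hold on an instance whose $m$ constraints are identical. The samples are spent on ruling out that the constraints differ.

The proofs hide one feasible arm among many infeasible ones. Row $t$ of the following matrices describes how two constraints are relaxed to make arm $t$ feasible. The rating of arm $s$ reveals only the smaller of the two relaxations.

**Definition 3.** A *masking pair* with rank bound $r$, height $R$ and gain $\Gamma$ consists of two $J\times J$ matrices $A,B$, for a finite set $J$, that satisfy the following conditions.

- Both have unit diagonal and rank at most $r$.
- Entrywise, $0\le A\le2$ and $0\le B\le R$.
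- The matrix $E_{ts}=A_{ts}\mathbf 1[B_{ts}\ne0]$ satisfies $E_{ts}\le1/3$ for $t\ne s$, and
$$\frac1{|J|}\sum_tE_{ts}^2\le\frac1{\Gamma r^2}\qquad\text{for all }s.$$

**Proposition 1.** Suppose that such a pair exists. If $m\ge2$, $d\ge2mr^{m-1}$ and $3\Delta\max\{R,2^{m-1}\}\le1$, then
$$N^*(d,m,\Delta,\delta)\ge\frac29\Big(\frac d{4m}\Big)^m\frac{\Gamma^{m-1}}{\Delta^2}\log\frac1{2.4\delta}.$$
The hard problems have at most $1+|J|^{m-1}d^m$ arms.

The trivial $1\times1$ pair gives order $d^m/\Delta^2$. Exact masking cannot do better: if $E=I$, then the entrywise product $A\circ B$ is $I$, so $|J|\le r^2$ and $\Gamma\le1$. In general, the inequality $(\operatorname{tr}C)^2\le\operatorname{rank}(C)\|C\|_F^2$ for $C=A\circ B$ gives $\Gamma\le R^2$. Approximate masking nearly attains this limit.

**Lemma 1.** For every integer $L\ge1$ and $M=2^{L+1}-1$, there is a masking pair with height $2M$, gain $\Omega(M^2/L^8)$, rank bound $r=O(L^{10}M^6)$, and $|J|\le r^3$.

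The gain can also exceed any fixed power of the rank while the height stays polynomial.

**Lemma 2.** For every $K>0$ there are $a\ge1$ and masking pairs with arbitrarily large rank bound $r$, height $r^a$, gain $r^{K+1}$, and $|J|\le r^a$.

Lemma 1 encodes repeated doubling in the incidences of a finite projective plane. Lemma 2 encodes it on the Boolean cube, where it saves a constant fraction of the degree of a polynomial, and then compounds this saving. Appendix A.1 proves both lemmas and deduces the theorems.

### 3.2 Confidence Sets for Maxima of Linear Functions

ACOL begins by shrinking the confidence interval of every arm. With two constraints this can take exponentially many samples, as the following standard example shows (cf. Dong et al., 2021). Take arms $(1,v)$ for $e^{\Omega(d)}$ unit vectors $v$ with pairwise inner products at most $1/2$. For one of these vectors $u$, let $f(1,v)=\max\{-\frac18,\frac12(u^\top v-\frac34)\}$. One arm has rating $\frac18$ and all others have rating $-\frac18$, so classifying all arms requires exhaustive search.

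We therefore use a confidence set for the whole function. Let $\mathcal F$ be the compact set of all functions $f$ on $\mathcal X$ allowed by Definition 1, with no margin condition. Let $\hat f_t\in\mathcal F$ be a least-squares fit to the first $t-1$ observations, and set
$$\mathcal C_t=\Big\{g\in\mathcal F:\sum_{s<t}\big(g(x_s)-\hat f_t(x_s)\big)^2\le\beta_t\Big\},\qquad\beta_t=23\Big((md+3)\log(3t)+\log\frac1\delta\Big).$$

**Proposition 2** (cf. Russo and Van Roy, 2013). For any adaptive sampling rule and conditionally 1-sub-Gaussian noise, $P(f\notin\mathcal C_t)\le\delta/(2t^3)$.

### 3.3 An Optimistic Algorithm

**Algorithm 1.** Sort the arms by decreasing reward, with a fixed rule for ties. For $t=1,2,\dots$:

1. Let $x_t$ be the first arm for which some $g_t\in\mathcal C_t$ has $g_t(x_t)\le0$.
2. If every $g\in\mathcal C_t$ has $g(x_t)\le0$, return $x_t$.
3. Otherwise, pull $x_t$.

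Step 1 is well defined because $\hat f_t$ has a feasible arm. The algorithm does not need to know $\Delta$.

**Theorem 3 (sample complexity of Algorithm 1).** Let $\kappa=4^{m+1}\binom{d+m}m\Delta^{-2m}$. On every $m$-CBAI problem with margin $\Delta$, Algorithm 1 errs with probability at most $\delta$, and its number of pulls $\tau$ satisfies
$$\mathbb E[\tau]=O\Big(\kappa\log\kappa\,\Big(\log\frac1\delta+md\log\kappa\Big)\Big).$$

The key observation is that, apart from the optimal arm, the algorithm pulls only arms at which its hypothesis $g_t=\max_j\psi_{t,j}^\top x$ is too *low*. There, every linear piece of $g_t$ is too low. The polynomial $\prod_j(y-\psi_{t,j}^\top x)$ is therefore at least $\Delta^m$ at $(x_t,f(x_t))$, while its squares have a bounded sum over the earlier points $(x_s,f(x_s))$. These polynomials lie in a space of dimension $\binom{d+m}m$, which limits how often this can happen. The proof is in Appendix A.2.

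**Corollary 1.** For fixed $m\ge2$, $\Delta\le\Delta_m$, $d\ge\Delta^{-7m}$ and $\delta\le e^{-d}$,
$$N^*(d,m,\Delta,\delta)=\tilde\Theta\Big(\big(d/\Delta^2\big)^m\Big)\log\frac1\delta,$$
where $\tilde\Theta$ hides only constants and powers of $\log d$ that depend on $m$.

Some condition that ties $d$ to $\Delta$ is necessary, because the usual exponent returns in fixed dimension.

**Proposition 3.** For fixed $d$, $m$ and $\delta$, Algorithm 1 has $\mathbb E[\tau]\le\Delta^{-2-o(1)}$ as $\Delta\to0$, uniformly over problems with margin $\Delta$.

## 4. Conclusion

With one rating per trial, a fixed number of linear constraints can be handled with polynomially many samples on any arm set. At high confidence and in high dimension, each additional constraint multiplies the worst-case cost by about $d/\Delta^2$. With separate ratings, the dependence on $m$ is only logarithmic. Asking people about each criterion can therefore save a large polynomial factor.

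**Limitations and future work.** At constant confidence, Theorems 1 and 3 differ by a factor of about $d$. We do not determine $N^*$ throughout the range $d<\Delta^{-7m}$. In particular, Theorem 2 leaves open a bound $d^{C(\varepsilon)}\Delta^{-2-\varepsilon}$ for two constraints, although it forces $C(\varepsilon)\to\infty$ as $\varepsilon\to0$. Our hard instances are worst-case constructions, and we make no claim about the running time of Algorithm 1.

## A. Proofs

### A.1 Lower Bounds

We repeatedly use $\operatorname{rank}(A\circ B)\le\operatorname{rank}(A)\operatorname{rank}(B)$.

#### Proof of Proposition 1

**From two matrices to $m$.** Let $h_j=\lfloor d/(2mr)\rfloor$ for $j<m$, and let $h_m=\lfloor d/(2mr^{m-1})\rfloor$. Each is at least $1$, so
$$\prod_jh_j\ge(d/4m)^mr^{-2(m-1)}.$$
Let $I=J^{m-1}\times[h_1]\times\dots\times[h_m]$, with elements $s=(s_1,\dots,s_{m-1};s'_1,\dots,s'_m)$. Define
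$$Z^j_{ts}=\mathbf 1[t'_j=s'_j]\,B_{t_js_j}\quad(j<m),\qquad Z^m_{ts}=\mathbf 1[t'_m=s'_m]\prod_{i<m}A_{t_is_i}.$$
Each $Z^j$ has unit diagonal, rank at most $d/(2m)$, and entries in $[0,1/(3\Delta)]$. The entrywise minimum $G=\min_jZ^j$ satisfies
$$0\le G_{ts}\le\prod_{i<m}E_{t_is_i}\prod_{j\le m}\mathbf 1[t'_j=s'_j].$$
Hence $G_{tt}=1$, $G_{ts}\le1/3$ for $t\ne s$, and
$$\frac1{|I|}\sum_tG_{ts}^2\le\frac{(\Gamma r^2)^{-(m-1)}}{\prod_jh_j}\le\Big(\frac{4m}d\Big)^m\Gamma^{-(m-1)}\qquad\text{for all }s.\tag{1}$$

**The instances.** Factor $Z^j_{ts}=\langle a^j_t,u^j_s\rangle$ in dimension at most $d/(2m)$. The arms are $x_s=(1,u^1_s,\dots,u^m_s)$ for $s\in I$, padded with zeros to dimension $d$, together with $x_0=-e_1$. Let $\theta=e_1$.

In the instance $\nu_0$, every constraint parameter equals $2\Delta e_1$, so $x_0$ is the only feasible arm. In the instance $\nu_t$, for $t\in I$, the parameter $\phi_j$ has first coordinate $2\Delta$, equals $-3\Delta a^j_t$ in block $j$, and is zero elsewhere. Then
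$$f(x_s)=\Delta(2-3G_{ts}),\qquad f(x_0)=-2\Delta,$$
so the unique optimal arm is $x_t$. All these instances have margin $\Delta$ and constraint values in $[-1,1]$.

**Change of measure.** We use Lemma 1 and inequality (3) of Kaufmann et al. (2016). They state that if an algorithm errs with probability at most $\delta$ on two instances $\nu,\nu'$ with different unique answers, and $N_x$ counts its pulls of $x$, then
$$\sum_x\mathbb E_\nu[N_x]\,\mathrm{KL}(\nu_x,\nu'_x)\ge\log\frac1{2.4\delta}.$$
For $\nu_0$ and $\nu_t$ this reads
$$\sum_s\mathbb E_{\nu_0}[N_{x_s}]\cdot\tfrac92\Delta^2G_{ts}^2\ge\log\frac1{2.4\delta}.$$
Averaging over $t$ and applying (1) proves the claim.

For binary ratings with means $\mu,\mu'$, use $\mathrm{KL}\le(\mu-\mu')^2/(1-\mu'^2)$ instead. All means are at most $1/3$ in absolute value, so only the constant changes. ∎

#### Proof of Lemma 1

Choose a prime $p$ with $2(L+1)^2<p<4(L+1)^2$, and let $V=\mathbb F_p^3$. Its subspaces are $0$, the $v=p^2+p+1$ *points*, the $v$ *lines*, and $V$ itself. Call a real function on these subspaces *additive* if it has the form
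$$Q(W)=b_0+\sum_{\text{points }i\subseteq W}b_i.$$
Each point lies on $p+1$ lines, and two points lie on exactly one line. Every additive function therefore satisfies
$$\sum_{\ell\supset i}Q(\ell)=pQ(i)+Q(V),\qquad\sum_\ell Q(\ell)=p^2Q(0)+(p+1)Q(V).\tag{2}$$
So the $v+1$ coefficients are determined by the $v+1$ values on the lines and on $V$. By counting dimensions, these values can be prescribed freely.

**Step 1: a doubling configuration.** For $0\le i\le L+1$, let $y_i$ be the binary expansion of $i$ read in base 3. Then $y_i\le i^2$, and $y_i+y_j=2y_k$ forces $i=j=k$. By the choice of $p$, the same holds modulo $p$. In an affine chart $\mathbb F_p^2$ of the plane, mark the points
$$\alpha_l=(0,y_{l+1}),\qquad\beta_l=(2,y_{l+1}),\qquad\gamma_l=(1,y_l),\qquad l=0,\dots,L.$$
A non-vertical line through three marked points must be horizontal. Thus the lines $\alpha_l\gamma_l$ and $\beta_l\gamma_l$ contain exactly two marked points. For $l<L$, the line $\alpha_l\beta_l$ contains exactly $\alpha_l,\beta_l,\gamma_{l+1}$. Since $p+1>3(L+1)$, some line $\ell_0$ through $\alpha_0$ contains no other marked point.

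Let $P$ be the additive function with constant term $0$, coefficient $2^l/M$ at $\alpha_l$ and $\beta_l$, coefficient $-2^l/M$ at $\gamma_l$, and coefficient $0$ at all other points. Then $P(V)=1$ and $-1\le P\le2$.

Let $Q$ be the additive function with $Q(V)=1$ that takes the values in the table and vanishes on all other lines.

| Line | $P$ | $Q$ |
|---|---|---|
| $\beta_l\gamma_l$, $0\le l\le L$ | $0$ | $2^{L-l}$ |
| $\alpha_l\gamma_l$, $1\le l\le L$ | $0$ | $2^{L-l}$ |
| $\alpha_0\gamma_0$ | $0$ | $1-2^L$ |
| $\alpha_l\beta_l$, $0\le l<L$ | $0$ | $1-2^{L-l}$ |
| $\ell_0$ | $1/M$ | $M$ |

The values of $Q$ on the lines through any marked point sum to $1$:

- At $\beta_l$, and at $\alpha_l$ for $l\ge1$, the sum is $2^{L-l}+(1-2^{L-l})$.
- At $\gamma_l$ for $l\ge1$, it is $2\cdot2^{L-l}+(1-2^{L-l+1})$.
- At $\gamma_0$, it is $2^L+(1-2^L)$.
- At $\alpha_0$, it is $2(1-2^L)+M$.

By (2), $Q$ vanishes at the marked points, and $|Q|\le2M$ everywhere. The function $P$ vanishes at $0$ and at the unmarked points. Together with the table, this gives
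$$P(W)Q(W)=0\quad\text{unless }W\in\{\ell_0,V\}.\tag{3}$$
On $\ell_0$ and $V$, both functions are positive.

**Step 2: low-rank matrices.** Choose $q=p^e$ with $M^2\le q<pM^2$. Let $J_0$ be the set of all $q^3$ linear maps $V\to\mathbb F_p^e$. For $s,t\in J_0$, put
$$\tilde A_{ts}=P(\ker(t-s)),\qquad\tilde B_{ts}=Q(\ker(t-s)).$$
For a point $i$, the matrix $\mathbf 1[i\subseteq\ker(t-s)]$ tests equality of two elements of $\mathbb F_p^e$, so it has rank $q$. Hence $\tilde A$ and $\tilde B$ have rank at most $vq+1$. For each $s$, exactly $q-1$ maps $t$ have $\ker(t-s)=\ell_0$.

**Step 3: removing negative entries.** Let $J=J_0\times[q^2]\times[q^2]$ and write $z^-=\max\{-z,0\}$. For row $(t,t',t'')$ and column $(s,s',s'')$, define the entries
$$A=\tilde A_{ts}\mathbf 1[t'=s']+\tilde A_{ts}^-,\qquad B=\tilde B_{ts}\mathbf 1[t''=s'']+\tilde B_{ts}^-.$$
These matrices have unit diagonal, with $0\le A\le|\tilde A_{ts}|$ and $0\le B\le|\tilde B_{ts}|$. The second summands depend only on $(t,s)$, so they have rank at most $q^3$. Both ranks are therefore at most $r=(v+2)q^3=O(L^{10}M^6)$.

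By (3), $A$ and $B$ are both nonzero only if $\ker(t-s)\in\{\ell_0,V\}$. In that case the second summands vanish, so we also need $t'=s'$ and $t''=s''$. Each column of $E$ thus consists of one entry $1$, exactly $q-1$ entries $1/M\le1/3$, and zeros. Since $|J|=q^7\le r^3$, its mean square is
$$\frac{1+(q-1)/M^2}{q^7}\le\frac2{q^6M^2}=\frac{2(v+2)^2}{M^2r^2}.$$
The gain is $M^2/(2(v+2)^2)=\Omega(M^2/L^8)$. ∎

#### Proof of Theorem 1

Take the largest $L$ with $6M\Delta\le1$, so that $M\ge1/(18\Delta)$ and $L=O(\log(1/\Delta))$. For small enough $\Delta_m$, the pair from Lemma 1 has $2M\ge2^{m-1}$ and $\max\{r,2m\}\le\Delta^{-7}$. Thus $d\ge2mr^{m-1}$, and Proposition 1 applies with $\Gamma=\Omega(\Delta^{-2}/\log^8(1/\Delta))$. The number of arms is at most $1+r^{3(m-1)}d^m\le d^{m+3}$. ∎

#### Proof of Lemma 2

The degree of a function on the cube is the degree of its multilinear representation. We first prove the following statement.

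**Lemma 3.** For every $\varepsilon>0$ there are $n\ge2$ and functions $P,Q:\{0,1\}^n\to\mathbb R$ of degree at most $\varepsilon n$ such that $P(0)=Q(0)=1$, $|P|\le1$, and $|P(z)|\le2^{-n}$ whenever $z\ne0$ and $Q(z)\ne0$.

*Proof.* Let $g,u$ be positive integers, chosen at the end. Put $k=20g$, $L=2^g$ and $n_1=3uk$.

**Step 1: labels.** A Hamming ball of radius $2g$ in $\{0,1\}^k$ has at most $2^{kH(0.1)}\le2^{10g}$ points, where $H$ is the binary entropy. We can therefore greedily choose $L+1$ points, starting with $0$, at pairwise distances above $2g$. Let $C_0=\{0\}$, and let $C_1,\dots,C_L$ be the balls of radius $g$ around the other points. These sets are disjoint.

A polynomial of degree at most $g$ that vanishes on such a ball is zero. To see this, move the center to $0$ and evaluate at the indicator of a minimal monomial. Hence, for each $l\in\{0,\dots,L\}$, there is a linear combination $\mu_l$ of evaluations on $C_l$ with
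$$\mu_l(F)=F(0)\quad\text{whenever }\deg F\le g.\tag{4}$$
Here $\mu_0$ is evaluation at $0$.

Let $w=(-1/2)^l$ on $C_l$, and $w=0$ outside these sets. For $z=(z^1,\dots,z^{3u})\in(\{0,1\}^k)^{3u}$, define
$$P_1(z)=\frac1{3u}\sum_iw(z^i),\qquad S=\{z:|P_1(z)|\le2^{-L}\}.$$
Then $P_1(0)=1$, $|P_1|\le1$, $\deg P_1\le k$, and $0\notin S$.

**Step 2: every $F$ of degree at most $ug$ that vanishes on $S$ has $F(0)=0$.** For a label sequence $\sigma\in\{0,\dots,L\}^{3u}$, let
$$\bar F(\sigma)=(\mu_{\sigma_1}\otimes\dots\otimes\mu_{\sigma_{3u}})(F).$$
A monomial of $F$ has more than $g$ variables in at most $u$ blocks. By (4), $\bar F$ is thus a sum of functions that each depend on at most $u$ labels.

Average $\bar F$ over all permutations of the $3u$ positions. The probability that $j$ given positions receive given labels is a constant times a product of falling factorials of the label counts, of total degree $j$. The average is therefore a polynomial $\Phi$ of degree at most $u$ in the vector of label counts in $\mathbb R^{L+1}$.

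The vectors $v_l=e_l+2e_{l+1}$ for $0\le l<L$, together with $v_L=3e_L$, form a basis of $\mathbb R^{L+1}$. Each has coordinate sum $3$. Suppose that $\sigma$ has count vector $\sum_lj_lv_l$, where the $j_l$ are nonnegative integers with sum $u$. Then every $z\in\prod_iC_{\sigma_i}$ has
$$P_1(z)=\frac{j_L}u\Big(-\frac12\Big)^L,$$
so $z\in S$. Hence $\Phi(\sum_lj_lv_l)=0$.

After eliminating $j_0$, we have a polynomial of degree at most $u$ that vanishes on all nonnegative integer vectors $(j_1,\dots,j_L)$ with sum at most $u$. Such a polynomial is zero: expand it in the basis $\prod_l\binom{j_l}{i_l}$ and evaluate at a minimal index $i$ with a nonzero coefficient. So $\Phi$ vanishes on the whole hyperplane of coordinate sum $3u$. In particular, $F(0)=\Phi(3ue_0)=0$.

**Step 3: duality.** On polynomials of degree at most $ug$, Step 2 shows that evaluation at $0$ is a linear combination of evaluations on $S$. So there is a function $\mu$, supported on $S\cup\{0\}$ and with $\mu(0)=1$, that is orthogonal to all these polynomials. Its Fourier expansion contains only characters of degree above $ug$.

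Let $Q_1(z)=(-1)^{|z|}\mu(z)$. Multiplication by parity replaces each character by the complementary one, so $\deg Q_1\le n_1-ug=\frac{59}{60}n_1$. For $h=1$ we have now established
$$P_h(0)=Q_h(0)=1,\qquad|P_h|\le1,\qquad z\ne0,\ Q_h(z)\ne0\ \Rightarrow\ |P_h(z)|\le2^{-L}.\tag{5}$$

**Step 4: composition.** For $h\ge2$, split $z\in\{0,1\}^{n_1^h}$ into $n_1$ equal parts $z^i$, and let $b_i=\mathbf 1[z^i\ne0]$. Using the multilinear extension of $Q_1$, define
$$Q_h(z)=Q_1\big(1-Q_{h-1}(z^1),\dots,1-Q_{h-1}(z^{n_1})\big),\qquad P_h(z)=P_1(b)\prod_iP_{h-1}(z^i).$$
The first two parts of (5) are immediate. For the third, let $z\ne0$ and $Q_h(z)\ne0$.

- If some $z^i\ne0$ has $Q_{h-1}(z^i)\ne0$, then $|P_{h-1}(z^i)|\le2^{-L}$.
- Otherwise $1-Q_{h-1}(z^i)=b_i$ for all $i$. Then $Q_1(b)\ne0$ and $b\ne0$, so $|P_1(b)|\le2^{-L}$.

Thus (5) holds for every $h$. With $n=n_1^h$, induction gives
$$\deg Q_h\le(59/60)^hn,\qquad\deg P_h\le hkn_1^{h-1}=\frac h{3u}\,n.$$
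Choose $h$ with $(59/60)^h\le\varepsilon$, then $u\ge h/(3\varepsilon)$, and finally $g$ so large that $L=2^g\ge(60ug)^h=n$. ∎

To prove Lemma 2, choose $\varepsilon\le1/4$ with $H(2\varepsilon)\le1/(2K+6)$, and take $P,Q$ from Lemma 3. For $s,t\in\{0,1\}^n$, let
$$A_{ts}=P(t\oplus s)^2,\qquad B_{ts}=Q(t\oplus s)^2.$$
Each row is a polynomial in $s$ of degree at most $2\varepsilon n$, so both ranks are at most $r_0=2^{n/(2K+6)}$. The off-diagonal entries of $E$ are at most $4^{-n}$. Each column of $E$ therefore has mean square at most $2^{1-n}\le r_0^{-(K+3)}$.

Choose $a\ge2K+6$ with $\max B\le r_0^a$. Since $A\le1$, the $i$-th Kronecker powers of $A$ and $B$ form a masking pair whose matrix $E$ is the $i$-th Kronecker power of the one above. With $r=r_0^i$, this pair has height $r^a$, gain $r^{K+1}$, and size at most $r^a$. ∎

#### Proof of Theorem 2

Take the pairs from Lemma 2, and set $\gamma=1/a$, $d=\lceil2mr^{m-1}\rceil$ and $\Delta=1/(3r^a)$. For large $r$, Proposition 1 applies, and
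$$\Gamma^{m-1}=(r^{m-1})^K\,r^{m-1}\ge\Big(\frac d{3m}\Big)^K(3\Delta)^{-\gamma(m-1)}.$$
This gives the stated bound with at most $1+d^{m+a}$ arms. Since $K$ is arbitrary, and both $\log|\mathcal X|$ and $\log(1/\Delta)$ are $O(\log d)$, the last claim follows. ∎

### A.2 The Optimistic Algorithm

For the analysis, we let the algorithm keep pulling $x_t$ after it has returned an arm, so that $\mathcal C_t$ is defined for every $t$.

#### Proof of Proposition 2

Write $\|g\|^2=\sum_{s<t}g(x_s)^2$ and $\lambda=\beta_t/23\ge1$. The $m$-tuples of linear functions on $\mathcal X$ form a space of dimension at most $md$, and the allowed tuples lie in its unit ball for the supremum norm. By the volume bound, $\mathcal F$ has a $1/t$-net of size at most $(3t)^{md}$ in the supremum norm.

For a fixed $g$, sub-Gaussianity gives
$$\mathbb E\exp\Big(\frac14\sum_{s<t}\eta_s(g-f)(x_s)-\frac1{32}\|g-f\|^2\Big)\le1.$$
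By Markov's inequality and a union bound, the following hold except with probability $((3t)^{md}+2t)e^{-\lambda}\le\delta/(2t^3)$:
$$\sum_{s<t}\eta_s(g-f)(x_s)\le\tfrac18\|g-f\|^2+4\lambda\ \text{ for all }g\text{ in the net},\qquad|\eta_s|\le\sqrt{2\lambda}\ \text{ for all }s<t.$$
Take $g$ in the net within $1/t$ of $\hat f_t$, so that $\|g-f\|^2\le2\|\hat f_t-f\|^2+2$. The least-squares property gives
$$\|\hat f_t-f\|^2\le2\sum_{s<t}\eta_s(\hat f_t-f)(x_s)\le\tfrac12\|\hat f_t-f\|^2+\tfrac12+8\lambda+2\sqrt{2\lambda}.$$
Hence $\|\hat f_t-f\|^2\le23\lambda$. ∎

We use the elliptical potential argument in the following form.

**Lemma 4.** Let $G$ be an $n\times n$ matrix of rank at most $D$, and let $a,b,\zeta>0$. Suppose that $|G_{ts}|\le b$, $G_{tt}\ge a$ and $\sum_{s<t}G_{ts}^2\le\zeta$ for all indices. Then
$$n\log\Big(1+\frac{a^2}{2\zeta}\Big)\le D\log\Big(1+\frac{nb^2}\zeta\Big).$$

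*Proof.* Factor $G_{ts}=u_t^\top v_s$ in dimension $\operatorname{rank}G$, with $\sum_sv_sv_s^\top=I$. Then $\|u_t\|_2^2\le nb^2$. Let $\rho=\zeta/(nb^2)$ and $\Lambda_t=\rho I+\sum_{s<t}v_sv_s^\top$. We have $u_t^\top\Lambda_tu_t\le2\zeta$, so Cauchy–Schwarz gives $v_t^\top\Lambda_t^{-1}v_t\ge a^2/(2\zeta)$. The claim follows from
$$\prod_t\big(1+v_t^\top\Lambda_t^{-1}v_t\big)=\frac{\det\Lambda_{n+1}}{\det\Lambda_1}\le(1+1/\rho)^D.\qquad∎$$

#### Proof of Theorem 3

Let $x^*$ be the first feasible arm in the sorted order. If $f\in\mathcal C_t$, then $x_t$ is either $x^*$ or an infeasible arm, and only $x^*$ can pass the stopping test. By Proposition 2, the error probability is at most $\sum_t\delta/(2t^3)\le\delta$.

Fix $T$ and write $\beta=\beta_{2T}$. Suppose that in every round $t\in(T,2T]$ we have $f\in\mathcal C_t$ and the stopping test fails. In these rounds, every $g\in\mathcal C_t$ satisfies
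$$\sum_{s<t}\big(g(x_s)-f(x_s)\big)^2\le4\beta.\tag{6}$$

**Rounds with $x_t=x^*$.** In the last such round, some $g\in\mathcal C_t$ has $g(x^*)>0$, while $f(x^*)\le-\Delta$. By (6), there are at most $1+4\beta/\Delta^2\le\kappa\beta$ such rounds.

**Rounds with $x_t$ infeasible.** Suppose that there are $n$ of them. Write $g_t(x)=\max_j\psi_{t,j}^\top x$. For $s,t$ among these rounds, define
$$G_{ts}=\prod_{j=1}^m\big(f(x_s)-\psi_{t,j}^\top x_s\big).$$
This matrix has the following properties.

- Row $t$ evaluates a homogeneous polynomial of degree $m$ at the points $(x_s,f(x_s))\in\mathbb R^{d+1}$. So $\operatorname{rank}G\le\binom{d+m}m$.
- Each factor is at most $2$ in absolute value. So $|G_{ts}|\le2^m$.
- We have $\psi_{t,j}^\top x_t\le0$ for every $j$, and $f(x_t)\ge\Delta$. So $G_{tt}\ge\Delta^m$.
- One factor of $G_{ts}$ equals $f(x_s)-g_t(x_s)$. By (6), $\sum_{s<t}G_{ts}^2\le4^m\beta$.

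Lemma 4 and the inequality $\log(1+y)\ge y/2$ on $[0,1]$ give $n/\beta\le\kappa\log(1+n/\beta)$. The function $y/\log(1+y)$ is increasing, and $1+2\kappa\log\kappa<\kappa^2$. Hence $n\le2\beta\kappa\log\kappa$.

**Expected stopping time.** Adding the two counts gives $T\le3\beta_{2T}\,\kappa\log\kappa$. Since $md\le\kappa$, this inequality fails for all $T\ge T_0$, where
$$T_0=O\big(\kappa\log\kappa\,(\log(1/\delta)+md\log\kappa)\big).$$
For $T\ge T_0$, the event $\tau\ge2T$ therefore requires $f\notin\mathcal C_t$ for some $t>T$. This has probability at most $1/T^2$. Summing the tail gives $\mathbb E[\tau]\le2T_0+O(1)$. ∎

#### Proof of Proposition 3

Fix $\varepsilon\in(0,1]$, and consider the $n$ infeasible rounds of the previous proof. Join $s<t$ by an edge if $|f(x_s)-g_t(x_s)|>\Delta^{1+\varepsilon}$. By (6), each round has at most $b=4\beta\Delta^{-2-2\varepsilon}$ earlier neighbors. Greedy coloring gives an independent set of size at least $n/(b+1)$. Color each pair $s<t$ in this set by an index $j$ with $g_t(x_s)=\psi_{t,j}^\top x_s$.

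On a set of $k$ rounds whose pairs all have color $j$, the matrix $f(x_s)-\psi_{t,j}^\top x_s$ has rank at most $d+1$. Lemma 4 with $\zeta=k\Delta^{2+2\varepsilon}$ yields
$$k\log\Big(1+\frac{\Delta^{-2\varepsilon}}{2k}\Big)\le(d+1)\log\big(1+4\Delta^{-2-2\varepsilon}\big).$$
For $k=\lceil3(d+1)/\varepsilon\rceil$, this fails once $\Delta$ is small enough. By Ramsey's theorem, the size of the independent set is then bounded in terms of $d$, $m$ and $\varepsilon$.

Hence $T=O(\beta_{2T}\Delta^{-2-2\varepsilon})$, and the tail argument above gives $\mathbb E[\tau]=O(\Delta^{-2-2\varepsilon}\log(1/\Delta))$. Since $\varepsilon$ was arbitrary, the claim follows. ∎
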